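\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Od}{\mathcal O}
\newcommand{\dw}{\tilde d}
\DeclareMathOperator{\opt}{opt}

\title{Weighted Distance Nearest Neighbor Condensing\\ Is Inapproximable in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weighted distance nearest neighbor condensing, one seeks a small subset of a labeled sample, and a weight for each of its points, so that the weighted nearest neighbor rule recovers all labels. Weights can shrink the optimal subset enormously. We ask whether an efficient algorithm can come close to this optimum.

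We show that it cannot, even in the Euclidean plane. For every $\eps>0$, it is NP-hard to distinguish planar $n$-point samples that can be condensed to $n^\eps$ points from those on which every choice of $n^{1-\eps}$ points and weights makes more than $n^{1-\eps}$ errors. Both the exponent and the dimension are optimal: keeping the whole sample is an $n$-approximation, and on the line there is a $4$-approximation.
\end{abstract}

\section{Introduction}

The nearest neighbor (NN) rule of \citet{FH} labels a query by consulting the closest point of a labeled sample. Its statistical guarantees go back to \citet{CH}, and its main cost is that the sample must be stored. \citet{Hart} therefore asked for a smallest \emph{consistent} subset, one on which the NN rule reproduces every label of the sample. A smaller subset needs less memory, answers queries faster, and has a better generalization bound.

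\citet{GSW} proposed to attach a weight to each retained point, and to divide distances to that point by its weight. They proved that this weighted nearest neighbor (WNN) rule can reduce the optimal size from $\Theta(n)$ to $2$ while leaving the generalization bound almost unchanged, and they gave a greedy heuristic. The bound depends on the size of the set that is actually found, so it matters how close to the optimum an efficient algorithm can come. There are grounds for optimism. Weights can be tuned continuously, and any misclassified point can be repaired by retaining it with a tiny weight. Under the NN rule, one such repair may force many others.

\paragraph{Our Contribution}
We determine the approximability of WNN condensing, up to a factor $n^\eps$, in every Euclidean dimension (Section~\ref{sec:main}). Our main result is that approximation within $n^{1-\eps}$ is NP-hard for two labels in the plane (Theorem~\ref{thm:main}). This remains true if the algorithm may misclassify $n^{1-\eps}$ points and relabel the points it retains. It also excludes every guarantee of the form $\opt^c\cdot n^{1-\eps}$ (Corollary~\ref{cor:occam}), which is the form required of an Occam algorithm. On the line, a simple algorithm achieves ratio $4$ (Theorem~\ref{thm:line}).

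The proof has to overcome two obstacles. First, since an error can be repaired at unit cost, no sample point imposes a hard constraint. We therefore start from systems of implications that stay hard when implications may be violated for a price (Section~\ref{sec:systems}). Second, these systems are far from planar. We realize them in the plane by using the fact that weighted Voronoi cells can be disconnected. The cells of heavy points pass beneath a row of $O(\log n)$ disks, and each disk enforces a whole family of implications among them (Section~\ref{sec:plane}). The reduction is deterministic and does not use the PCP theorem.

\subsection{Related Work}

Unweighted condensing is NP-hard \citep{Wilfong}, also for two labels in the plane \citep{KKR}. \citet{GKN} proved hardness of approximation within $2^{(\mathrm{ddim}\cdot\log(1/\gamma))^{1-o(1)}}$ in metric spaces of doubling dimension $\mathrm{ddim}$ and scaled margin $\gamma$. This is the closest earlier result. Its gap comes from Label Cover and is of the form $2^{(\log n)^{1-o(1)}}$. That proof makes points expensive by means of many close pairs of opposite labels, and we use such pairs for a similar purpose. Further algorithms and lower bounds for the unweighted problem and its variants appear in \citet{Biniaz}, \citet{FM}, \citet{Chitnis} and \citet{GVW}.

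For the weighted problem, \citet{SSL} studied the use of randomization to improve efficiency. We know of no earlier hardness result for it, not even NP-hardness. Multiplicatively weighted Voronoi diagrams, including their disconnected cells, were analyzed by \citet{AE}.

Our intermediate problem is a relative of minimum monotone satisfying assignment \citep{DS04,CMV}, and its analysis borrows several ideas. Lemma~\ref{lem:list} is the list recovery argument of \citet{GUV}, which builds on \citet{PV} and \citet{GR}. Stable families are the winning strategies of existential pebble games \citep{KV}. Recovering a global solution from short lists of local ones is the theme of \citet{BK} and \citet{GRS}. Nesting an instance in itself is a standard way to amplify a gap \citep{KMR}. Replacing edges by paths of logarithmic length resembles the layouts of graph subdivisions of \citet{DW}.

\subsection{Preliminaries}

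\paragraph{Notation.} We write $|x|$ for the Euclidean norm, and $x_1,x_2$ for the coordinates of $x\in\R^2$. The two labels are red and blue. An instance of \textsc{Exact Cover} is a family of subsets of a finite universe, and the question is whether some subfamily partitions the universe. This problem is NP-complete \citep{Karp}.

\paragraph{Alternations.} A \emph{change} in a sequence is a pair of adjacent unequal entries. An \emph{alternation} is a subsequence $a,b,a,b$ with $a\ne b$. A sequence over $k$ symbols with no alternation has at most $2k-2$ changes \citep{DS65}.

\section{Nearest neighbor rules}\label{sec:rules}

Let $S$ be a finite labeled set in Euclidean space. A \emph{WNN classifier of size $k$} consists of $k\ge1$ points of $S$, called \emph{prototypes}, each with a weight $w(p)>0$ and a label. The \emph{winner} at a point $x$ is a prototype minimizing
\[
\dw(x,p)=\frac{|x-p|}{w(p)},
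\]
and $x$ receives the label of the winner. An \emph{error} is a point of $S$ that receives the wrong label. A \emph{consistent condensed set} is a classifier without errors. Its prototypes necessarily keep their own labels, so this is the notion of \citet{GSW}. We denote its minimum size by $\opt(S)$. All our results hold for every way of breaking ties.

The boundary between two prototypes $p\ne p'$ is the zero set of
\begin{equation}\label{eq:boundary}
G(x)=\frac{|x-p|^2}{w(p)^2}-\frac{|x-p'|^2}{w(p')^2}.
\end{equation}
If the weights differ, this is a circle of Apollonius, and $p,p'$ are \emph{inverse} in it. That is, if the circle has center $o$ and radius $r$, then $p$ and $p'$ lie on one ray from $o$, and $|p-o|\,|p'-o|=r^2$.

\section{Approximability of weighted condensing}\label{sec:main}

In this section we state the hardness theorem and derive it from three lemmas. We then show that it cannot hold in dimension one.

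\subsection{Hardness in the plane}

\begin{theorem}\label{thm:main}
Fix $0<\eps<\frac12$. Given a set $S$ of $n$ red and blue points in $\R^2$, with rational coordinates of $O(\log n)$ bits, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\opt(S)\le n^\eps$.
\item Every WNN classifier of size at most $n^{1-\eps}$ makes more than $n^{1-\eps}$ errors on $S$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:occam}
Fix $c\ge1$ and $0<\eps<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every planar sample, a consistent condensed set of size at most $\opt(S)^c\,n^{1-\eps}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps'=\eps/(c+1)$. In case (a) the output has size at most $n^{1-\eps'}$, and in case (b) it cannot.
\end{proof}

We reach the theorem through two intermediate problems.

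\paragraph{Implication systems.}
An \emph{implication system} has a finite set of nodes, one of which is the \emph{root}, and a list of \emph{clauses}
\[
v\to u_1\vee\dots\vee u_s,\qquad s\ge1 .
\]
The node $v$ is the \emph{head} of the clause and the nodes $u_i$ are its \emph{tails}. Every clause has a nonnegative integer \emph{penalty}.

Let $A$ be a set of nodes containing the root. It \emph{violates} a clause if it contains the head and no tail, and it is \emph{closed} if it violates no clause. Its \emph{cost} is $|A|$ plus the penalties of the clauses it violates. The \emph{value} of the system is the minimum cost. The \emph{size} of the system is the number of nodes plus the sum, over all clauses, of $s\cdot(1+\text{penalty})$. Its \emph{width} is one plus the largest total number of tails in the clauses of a single head. The set of all nodes is closed, so the value never exceeds the size.

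\paragraph{Shift systems.}
A \emph{shift system} is an implication system of the following special form. There are a set $\Ev$ of even integers, a set $\Sigma$ of odd integers called \emph{shifts}, and a set $\Phi$ of odd integers, each at distance $1$ from $\Ev$. The nodes are the elements of $\Ev$ and of $\Od=\Phi\cup(\Ev+\Sigma)$. The clauses are
\begin{itemize}[noitemsep]
\item $v\to v+s$, for every $v\in\Ev$ and $s\in\Sigma$;
\item one clause with head $\xi$ and tails $\{\xi-1,\xi+1\}\cap\Ev$, for every $\xi\in\Phi$.
\end{itemize}
The root is an element $\xi_0\in\Phi$ with $\xi_0+1=\max\Ev$ and $\xi_0-1\notin\Ev$.

\begin{lemma}\label{lem:gap}
Fix $\alpha>0$. Given an instance of \textsc{Exact Cover}, one can in polynomial time either determine that it has no solution, or construct an implication system with the following properties. The largest penalty $Q$ is at least the length of the instance, the size is at most $Q^{1+\alpha}$, and the width is at most $Q^\alpha$. If an exact cover exists, some closed set has at most $Q^\alpha$ nodes. Otherwise the value is at least $Q^{1-\alpha}$.
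\end{lemma}

\begin{lemma}\label{lem:shift}
An implication system of size $Z\ge2$ and width $W$ can be converted in polynomial time into a shift system of size $O(Z\log^2Z)$, with $O(\log Z)$ shifts and all integers bounded by $Z^{O(1)}$ in absolute value. Neither the value nor the largest penalty decreases. A closed set with $k$ nodes gives a closed set with $O(kW\log^2Z)$ nodes.
\end{lemma}

\begin{lemma}\label{lem:plane}
Consider a shift system of size $Z$ with $J-1$ shifts. Let $N$ be a sufficiently large integer bounding $Z$, $J$, and the absolute values of all nodes and shifts. In time $N^{O(1)}$ one can construct a planar sample $S$, with $Z\le|S|=O(Z)$ and rational coordinates of $O(\log N)$ bits, such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $A$ is a closed set, then $\opt(S)\le(J+1)|A|+3$.
\item If a WNN classifier of size $k$ makes $E$ errors on $S$, then the value of the system is at most $E+6(J+1)k$.
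\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:gap} and~\ref{lem:shift} are proved in Section~\ref{sec:systems}, and Lemma~\ref{lem:plane} in Section~\ref{sec:plane}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an instance of \textsc{Exact Cover}, padded so that it is long, and apply the three lemmas in turn with $\alpha=\eps/4$. The resulting sample has $Q\le n\le Q^{1+2\alpha}$ points, and $J=O(\log n)$ and $N=n^{O(1)}$.

If an exact cover exists, then $\opt(S)=O(Q^{2\alpha}\log^3n)\le n^\eps$. Otherwise a classifier of size $k\le n^{1-\eps}$ makes at least
\[
Q^{1-\alpha}-6(J+1)k\ \ge\ n^{1-3\alpha}-O(n^{1-\eps}\log n)\ >\ n^{1-\eps}
\]
errors.

If Lemma~\ref{lem:gap} itself determines that there is no cover, we output a fixed, sufficiently large set of $n$ collinear points with alternating labels. By the first paragraph of the proof of Theorem~\ref{thm:line} below, a classifier of size $k$ makes at least $\lfloor n/2\rfloor-2k$ errors on it, so (b) holds.
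\end{proof}

\subsection{Approximation on the line}

\begin{theorem}\label{thm:line}
For $S\subset\R$, a consistent condensed set of size at most $4\opt(S)$ can be found in time $O(n\log n)$.
\end{theorem}

\begin{proof}
On a line, \eqref{eq:boundary} is a nonzero polynomial of degree at most two. Such a polynomial cannot alternate in sign, even weakly, at four points. Hence the winners of a classifier of size $k$, listed along the sorted sample, have no alternation and at most $2k-2$ changes.

Suppose the sorted sample consists of $r\ge2$ maximal runs of equal labels; the case $r=1$ is trivial. Then $r<2\opt(S)$. Split every run into two parts, according to whether the nearest point of opposite label lies to the left or to the right. From each nonempty part keep the point farthest from that opposite point, with this distance as its weight. (This is a ball cover in the sense of \citet{GSW}.) Every sample point has weighted distance less than $1$ to the prototype of its part, and at least $1$ to all prototypes of opposite label. We have kept at most $2r$ points.
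\end{proof}

\section{Hard implication systems}\label{sec:systems}

In this section we first create the gap, and then bring the system into shift form.

\subsection{Creating the gap}

Fix a large integer $m$, depending only on $\alpha$. Write the instance of \textsc{Exact Cover} as sets $U_1,\dots,U_\nu$ in a universe $U\subseteq\{0,\dots,\nu-1\}$. By adding empty sets we may assume that $\nu$ is a power of two, exceeds the length of the original instance, and is large in terms of $m$. Choose a prime $p\in[\nu^m,2\nu^m]$, and define in $\F_p[X]$
\[
P_i=\sum_{e\in U_i}X^e,\qquad P_*=\sum_{e\in U}X^e .
\]
Since $p>\nu$, an exact cover exists if and only if $P_*$ is a subset sum of the $P_i$. Put
\[
q=p^m,\qquad h=\lfloor p/(m\nu)\rfloor,\qquad g=h^m .
\]
For large $\nu$ we have $g\ge q/(2m\nu)^m\ge2q^{1-2/m}$. For a polynomial $P$ and $r\in\F_p$, let
\[
P[r]=(P(r),P(r+1),\dots,P(r+m-1))\in\F_p^m .
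\]

\begin{lemma}[after \citealp{GUV}]\label{lem:list}
Let $\Lambda\subseteq\F_p^m$ with $|\Lambda|<g$. Fewer than $q$ polynomials $P$ of degree less than $\nu$ satisfy $P[r]\in\Lambda$ for all $r\in\F_p$.
\end{lemma}

\begin{proof}
As $|\Lambda|<h^m$, some nonzero $m$-variate polynomial $F$, of degree less than $h$ in each variable, vanishes on $\Lambda$. For $P$ as in the statement, $F(P(X),\dots,P(X+m-1))$ has degree less than $mh\nu\le p$ and vanishes on $\F_p$, so it is zero.

Let $\theta$ be a root of $X^p-X-1$, which is irreducible over $\F_p$. Then $P(\theta+j)=P(\theta)^{p^j}$. Hence $P(\theta)$ is a root of $F(Y,Y^p,\dots,Y^{p^{m-1}})$. As $h\le p$, this polynomial is nonzero and has degree less than $q$. Finally, $P(\theta)$ determines $P$, because $\deg P<p$.
\end{proof}

\paragraph{Local assignments.}
Introduce a variable $(I,r)$, with values in $\F_p^m$, for every dyadic interval $I$ of $\{1,\dots,\nu\}$ and every $r\in\F_p$. There are $V\le2\nu p\le q^{2/m}$ variables. The intended value of $(I,r)$ is $P[r]$, where $P$ is the sum of those $P_i$, $i\in I$, that belong to the cover. Let $b=3(10m+1)$. An assignment $\phi$ to at most $b$ variables is \emph{valid} if:
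\begin{itemize}[noitemsep]
\item for each $i$ there is $P\in\{0,P_i\}$ with $\phi(\{i\},r)=P[r]$ for all assigned $(\{i\},r)$;
\item $\phi(I,r)=\phi(I',r)+\phi(I'',r)$ whenever $I',I''$ are the halves of $I$ and all three variables are assigned;
\item $\phi(\{1,\dots,\nu\},r)=P_*[r]$ whenever this variable is assigned.
\end{itemize}
A family of valid assignments is \emph{stable} if it contains the empty assignment, is closed under restriction, and each member with fewer than $b$ variables extends, within the family, to any one further variable.

\begin{lemma}\label{lem:stable}
If the members of a stable family use fewer than $g$ distinct values in total, then an exact cover exists.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of values used, and let $\mathcal L$ be the set of polynomials counted in Lemma~\ref{lem:list}. The set
\[
\mathcal M=(\mathcal L+\mathcal L)\cup\{0,P_1,\dots,P_\nu,P_*\}
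\]
has at most $2q^2$ elements. Two distinct elements agree at $10m$ independent random points of $\F_p$ with probability at most $(\nu/p)^{10m}\le q^{-5}$. So there is a nonempty $T\subseteq\F_p$, with $|T|\le10m$, such that an element of $\mathcal M$ is determined by its values on $T$.

Call a member $\phi$ of the family an \emph{$I$-assignment} if its domain is $\{I\}\times(T\cup\{r\})$ for some $r$. Say that $P$ \emph{explains} $\phi$ if $P$ is a subset sum of $(P_i)_{i\in I}$ and $\phi(I,r')=P[r']$ throughout the domain. We show by induction on $|I|$ that every $I$-assignment is explained by an element of $\mathcal M\cap\mathcal L$.

First, every $I$-assignment is explained by an element of $\mathcal M$. For $|I|=1$ this follows from validity. Otherwise, extend the assignment to the two halves of $I$ at the same points of $\F_p$, which takes at most $b$ variables. By induction, the restrictions to the halves are explained by elements of $\mathcal L$. By validity, their sum explains the original assignment.

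Now let $P\in\mathcal M$ explain the $I$-assignment $\phi$, and let $r'\in\F_p$. Restrict $\phi$ to $\{I\}\times T$, and extend the result to $(I,r')$ if $r'\notin T$. By the previous paragraph, the new assignment is explained by some $P'\in\mathcal M$. Since $P'$ and $P$ agree on $T$, they are equal, and so $P[r']\in\Lambda$. As $r'$ was arbitrary, $P\in\mathcal L$. This completes the induction.

For $I=\{1,\dots,\nu\}$, an $I$-assignment exists by stability. The subset sum in $\mathcal M$ that explains it agrees with $P_*$ on $T$, and therefore equals $P_*$.
\end{proof}

We now nest these constraints in a tree. The penalties decrease with depth, so that all levels contribute about equally to the size.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $D=m^2$ and $Q=q^D$. The nodes are the pairs $(\omega,\phi)$, where $\omega$ is a word of length at most $D$ over the alphabet $\F_p^m$ and $\phi$ is a valid assignment. The root consists of the empty word and the empty assignment. The node $(\omega,\phi)$ is the head of the following clauses, each with penalty $q^{D-|\omega|}$:
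\begin{enumerate}[label=(\roman*),noitemsep]
\item For each assigned variable, a clause with the single tail $(\omega,\phi')$, where $\phi'$ omits that variable.
\item If $\phi$ has fewer than $b$ variables, then for each unassigned variable, a clause whose tails are all $(\omega,\phi')$ with $\phi'$ a valid extension to that variable.
\item If $|\omega|<D$ and $\phi$ assigns just one variable, with value $a$, a clause with the single tail $(\omega a,\emptyset)$.
\end{enumerate}
For the moment we permit clauses of type (ii) with no tails. There are $q^{O(m)}$ valid assignments, and the width is $O(Vq)$. There are $q^j$ words of length $j$, so the size is at most $(D+1)Q\,q^{O(m)}=Q^{1+O(1/m)}$. The constants in these exponents are absolute.

Suppose an exact cover exists, and give every variable its intended value. Take the nodes $(\omega,\phi)$ in which $\phi$ is a restriction of this assignment and every letter of $\omega$ is one of its values. This set is closed, and it has at most $(D+1)V^Dq^{O(m)}=Q^{O(1/m)}$ nodes.

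Suppose there is no exact cover, and let $A$ contain the root. Call $\omega$ \emph{open} if $(\omega,\emptyset)\in A$, and \emph{faulty} if $A$ violates a clause whose head has word $\omega$. If $\omega$ is open and not faulty, then $\{\phi:(\omega,\phi)\in A\}$ is stable. If also $|\omega|<D$, then Lemma~\ref{lem:stable} and the clauses (iii) give at least $g$ open words $\omega a$.

If, at every length $j<D$, at most half of the open words are faulty, then $|A|\ge(g/2)^D$. Otherwise let $j$ be the first length at which more than half are faulty. There are at least $(g/2)^j$ open words of this length, so the violated penalties sum to at least $\frac12(g/2)^jq^{D-j}$. In both cases the cost is at least $\frac12(g/2)^D\ge\frac12Q^{1-2/m}$. For large $m$, all the claimed bounds follow.

It remains to remove clauses without tails. While there is one, delete its head, delete all clauses with that head, and strike that node from the tails of the other clauses. No node of a closed set is ever deleted, and the cost of a set of surviving nodes does not change. If the root is deleted, there is no exact cover. Otherwise its clauses, of penalty $Q$, remain.
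\end{proof}

\subsection{Routing with few shifts}

A shift acts on all even nodes at once. To implement arbitrary implications, we let each one travel along a short path on which its address is rewritten one digit at a time.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We first form a directed graph with signed arcs. Its vertices are the nodes of the given system, together with new vertices $z_1,\dots,z_s$ for every clause $v\to u_1\vee\dots\vee u_s$. The \emph{arcs of this clause} are
\[
(v,+,z_1),\qquad (z_i,+,u_i)\quad(i\le s),\qquad (z_i,-,z_{i+1})\quad(i<s).
\]
Every vertex has the \emph{option} $+$, and the vertices $z_i$ with $i<s$ also have the option $-$. Name the vertices by distinct binary strings of length $\ell=O(\log Z)$, with $1^\ell$ naming the root.

\emph{Paths.} A \emph{state} is a pair of such strings together with a \emph{class}. The classes are $(\pm,i)$ for $1\le i<3\ell$, and one vertex class. The state of a vertex $u$ is $(u,0^\ell)$ in the vertex class. An arc $(u,\pm,v)$ has a \emph{path} of $3\ell$ steps,
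\[
(u,0^\ell)\rightsquigarrow(u,v)\rightsquigarrow(v,v)\rightsquigarrow(v,0^\ell).
\]
Each of the three phases rewrites one string from left to right, one digit per step. After step $i<3\ell$ the class is $(\pm,i)$, with the sign of the arc. The states of these intermediate classes have only the option $+$.

\emph{Integers.} Number the classes by $1,\dots,6\ell-1$, with the vertex class last. Read the $2\ell$ binary digits of a state as a number $a<M=3^{2\ell}$ in base three. If the class has number $c$, encode the state as
\[
\xi=4(3M2^c+a)+1 .
\]
Let $\Phi$ consist of the codes of all vertex states and all states on paths. Let $\Ev$ consist of the numbers $\xi+o$, where $o=\pm1$ is an option of $\xi\in\Phi$. The code $\xi_0$ of the root is the largest code and has only the option $+$, as required.

Consider a sign and a step number. The corresponding step leads from a class $c$ to a class $c'\ne c$ and rewrites a digit with place value $3^d$. Put $o=-1$ for the first step of sign $-$, and $o=1$ otherwise. We include in $\Sigma$ the three shifts
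\begin{equation}\label{eq:shift}
4\bigl(3M(2^{c'}-2^c)+\Delta\bigr)-o,\qquad\Delta\in\{-3^d,0,3^d\}.
\end{equation}
Every step from $\xi$ to $\xi'$ on a path is then realized by two clauses: the clause with head $\xi$, and the clause $\xi+o\to\xi'$.

\emph{Penalties.} An original clause with $s$ tails \emph{uses} the $O(s\ell)$ clauses that realize the paths of its arcs. The penalty of a new clause is the sum of the penalties of the original clauses that use it. The bounds on the size, the integers and the largest penalty follow.

Given a set $A'$ of new nodes containing $\xi_0$, let $A$ consist of the original nodes whose codes lie in $A'$. If $A$ contains the head of a clause and $A'$ violates none of the clauses it uses, then following the paths shows that $A$ contains a tail. So the cost of $A$ is at most that of $A'$, and the value does not decrease.

\emph{Closed sets.} We must check that the shifts have no harmful side effects. Suppose that \eqref{eq:shift} takes an option of a state with numbers $(c_1,a_1)$ to an element of $\Phi$ with numbers $(c_2,a_2)$. Reducing modulo $4$ shows that the option is $o$. As $|a_1+\Delta-a_2|<3M$, we get
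\[
2^{c_1}+2^{c'}=2^c+2^{c_2},\qquad a_2=a_1+\Delta .
\]
Since $c\ne c'$, the first equation gives $c_1=c$ and $c_2=c'$. Since $a_1$ and $a_2$ have no digit $2$, the second shows that they differ at most in the rewritten digit.

Now let the first state be a non-final state on the path of $(u,\pm,v)$, taken with the option that this path uses. In the first phase, the second state again has first string $u$, so it lies on the path of an arc $(u,\pm,v')$ of the same sign. In the other two phases, the new digit is determined by the class and the unchanged string, so the second state is the next one on the same path.

Let $A$ be closed. Choose the nodes of $A$, with option $+$. For every clause with head in $A$, fix a tail $u_i\in A$, and choose $z_1,\dots,z_{i-1}$ with option $-$ and $z_i$ with option $+$. Take the codes of the chosen vertices with their chosen options, and the intermediate states, with their options, of all arcs leaving a chosen option. Finally add $v+s$ for every even node $v$ taken and every $s\in\Sigma$. By the previous paragraph this adds no new element of $\Phi$, and elements of $\Od\setminus\Phi$ head no clause. The resulting set is closed and has $O(|A|W\ell^2)$ nodes.
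\end{proof}

\section{The planar construction, and its properties}\label{sec:plane}

In this section we prove Lemma~\ref{lem:plane}. Every node becomes a very distant red point, whose cell among these points is a thin wedge near the horizontal axis. A row of blue disks interrupts the wedges, which resume behind each disk. A disk ties together wedges that are mirror images in its horizontal diameter, and so one disk serves all the clauses of one shift.

To first order, the logarithms of the weighted distances will be affine functions. We first design these functions, and then realize them by sample points.

\subsection{A linear model}

Let the shifts be $s_1,\dots,s_{J-1}$, and put $s_0=s_J=0$. Set
\[
\eta=N^{-2},\qquad L=N^7,\qquad\delta=L^{-3},\qquad\xi_*=\xi_0-\tfrac12 .
\]

\paragraph{Circles.}
For $0\le j\le J$, let $\Gamma_j$ be the unit circle with center $o_j=(3j+1,\ \delta js_j/2)$. With $e(t)=(t^2-1,\ 2t)/(1+t^2)$, define the point
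\[
\gamma_j(y)=o_j+e(t)\in\Gamma_j,\qquad\text{where } t=\tfrac{\delta}{2}\bigl(y-js_j/2\bigr).
\]
Its first coordinate is $3j+2t^2/(1+t^2)$, and its second is $\delta y+O(|t|^3)$. We use only $|y|\le2NL$, so that $t=O(\delta NL)$. For $j\ge1$ write
\[
\gamma_j^-(a)=\gamma_j\bigl(-j(L+a)\bigr),\qquad\gamma_j^+(a)=\gamma_j\bigl(j(L+a)\bigr).
\]
The points $\gamma_j^-(a)$ and $\gamma_j^+(a+s_j)$ have opposite parameters $t$, and hence exactly the same first coordinate.

\paragraph{Links.}
A \emph{link} is an ordered pair of points on one circle, its \emph{source} and \emph{target}, together with a penalty. There are four kinds:
\begin{enumerate}[label=(L\arabic*),noitemsep,leftmargin=3em]
\item For every clause $v\to v+s_j$, a link from $\gamma_j^-(v)$ to $\gamma_j^+(v+s_j)$.
\item For every clause with head $\xi\in\Phi$, a link from $\gamma_J^+(\xi)$ to $\gamma_J^-(\xi)$.
\item One link from $\gamma_0(0)$ to $\gamma_0(-1)$.
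\item One link from $\gamma_J^-(\xi_*)$ to $\gamma_J^+(\xi_*)$.
\end{enumerate}
A link of the first two kinds has the penalty of its clause. The last two links have penalty $Z$. They prevent a classifier from profiting by raising the weight of one red point above the others.

\paragraph{Red functions.}
For $v\in\Ev$ put $u_v=-(L+v)$ and $\kappa_v=2$. For $\xi\in\Od$ put $u_\xi=L+\xi$ and $\kappa_\xi=L$. There is a red function $f_a$ for every node $a$, and a further red function $f_*$ called the \emph{anchor}:
\[
f_a(x)=\frac{2u_ax_2}{\delta}-\frac{(u_a^2-\kappa_a)x_1}{3},\qquad
f_*(x)=\frac{2(x_1-3J)}{\delta^2J}.
\]
Their gradients are distinct and nonzero. Up to an error $O(\delta^2N^4L^4)=O(N^{-3})$, we have
\begin{equation}\label{eq:red}
f_a(\gamma_j(ju))=j\bigl(u^2-(u-u_a)^2+\kappa_a\bigr),\qquad
f_a(\gamma_0(y))=2u_ay,\qquad
f_*(\gamma_J(Ju))=Ju^2 .
\end{equation}
On the circles other than $\Gamma_J$, the anchor is below $-L^5$.

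\paragraph{Blue functions.}
Each circle has its own blue functions. For $\Gamma_0$ there is only the zero function. For $j\ge1$, put $L_j=L+s_j/2$ and
\[
\pi_j(x)=\frac1{2L_j}\left(\frac{2(x_1-3j)}{\delta^2j^2}-L_j^2\right),\qquad
b_{j,a}=j\,(2a\pi_j-a^2).
\]
Here $a$ ranges over $\Ev$ if $j<J$, and over $\Od\cup\{\xi_*\}$ if $j=J$. The blue functions of one circle have distinct gradients. They depend only on $x_1$, so each takes exactly the same value at the two ends of any link on its circle. For $|a'|\le N+1$ we have $\pi_j(\gamma_j^-(a'))=a'+O(N^2/L)$, and therefore
\begin{equation}\label{eq:blue}
b_{j,a}(\gamma_j^-(a'))=j\bigl(a'^2-(a'-a)^2\bigr)+O(N^{-3}).
\end{equation}

\paragraph{Deficits.}
Let $x\in\Gamma_j$ be an end of a link. Let $F^r(x)$ be the maximum at $x$ of all red functions, and $F^b(x)$ that of all blue functions of $\Gamma_j$. The \emph{deficit} at $x$ of such a function $f$ is $F^r(x)-f(x)$ or $F^b(x)-f(x)$, according to its color.

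By \eqref{eq:red}, the red deficits are as in the following table, up to an error of $\eta/4$. Here $v,v'\in\Ev$ and $\xi,\xi'\in\Od$.
\[
\begin{array}{ll|l}
\text{point}&&\text{red deficits}\\\hline
\gamma_j^-(v),&1\le j<J& f_{v'}:\ j(v-v')^2;\quad\text{others}\ \ge L\\
\gamma_j^+(\xi),&1\le j\le J& f_{\xi'}:\ j(\xi-\xi')^2;\quad\text{others}\ \ge L\\
\gamma_J^-(\xi),&\xi\in\Phi& f_{v'}:\ J((\xi-v')^2-1);\quad f_*:\ J;\quad\text{others}\ \ge L\\
\gamma_0(0)&& f_a:\ 0\ \text{ for every node }a\\
\gamma_0(-1)&& f_{\xi_0+1}:\ 0;\quad\text{others}\ \ge4\\
\gamma_J^-(\xi_*)&& f_*:\ 0\\
\gamma_J^+(\xi_*)&& f_{\xi_0}:\ 0;\quad\text{others}\ \ge2
\end{array}
\]
The third row uses that $\xi$ is at distance $1$ from $\Ev$. The fifth uses $\xi_0+1=\max\Ev$. The sixth uses $\xi_0-1\notin\Ev$, which gives $(\xi_*-v)^2\ge\frac94>\kappa_v$ for all $v\in\Ev$. By \eqref{eq:blue}, and with the same error, the deficit of $b_{j,a}$ at either end of the link through $\gamma_j^-(a')$ is $j(a'-a)^2$.

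\paragraph{Selections.}
A \emph{selection} is a set of functions, each with a real \emph{handicap} $c_f$. Handicaps will correspond to weights. At a link end $x\in\Gamma_j$, let $R(x)$ be the minimum of deficit plus handicap over the selected red functions. Let $B(x)$ be the same minimum over the selected blue functions of $\Gamma_j$. An empty minimum is $\infty$. For a link from $x$ to $x'$, we say that
\begin{itemize}[noitemsep]
\item the source \emph{passes} if $B(x)<\infty$ and $B(x)\le R(x)+2\eta$;
\item the target \emph{passes} if $R(x')<\infty$ and $R(x')\le B(x')+2\eta$.
\end{itemize}
An end that does not pass \emph{fails}. We always have $B(x)=B(x')$, so if both ends pass then
\begin{equation}\label{eq:pass}
R(x')\le R(x)+4\eta .
\end{equation}

\begin{lemma}\label{lem:linear}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $A$ is closed, there is a selection of at most $(J+1)|A|+3$ functions, all with handicap $0$, such that every link from $x$ to $x'$ has $B(x)\le R(x)+\eta/2$ and $R(x')\le B(x')+\eta/2$. It contains a red function, and a blue function of every circle.
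\item For any selection of at most $k$ functions, the value of the system is at most $k+1$ plus the total penalty of the links with a failing end.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $A$ contains $\xi_0$ and $\xi_0+1$. Select the anchor, the zero function of $\Gamma_0$, the function $b_{J,\xi_*}$, and all functions $f_a$ and $b_{j,a}$ with $a\in A$. It suffices to verify $R(x)\ge B(x)\ge R(x')$ for the tabulated deficits.

For (L1), both $R(x)$ and $B(x)$ equal $j\min_{v'\in A\cap\Ev}(v-v')^2$. Since $v'+s_j\in A$ for every such $v'$, the quantity $R(x')$ is no larger.

For (L2), we have $R(x)=J\min_{\xi'\in A\cap\Od}(\xi-\xi')^2\ge B(x)$. If $\xi\in A$, then a tail lies in $A$ and $R(x')=0$. If $\xi\notin A$, then $\xi\ne\xi_0$ and $B(x)\ge\frac94J$, while the anchor gives $R(x')\le J$.

For (L3) and (L4), all three quantities are zero.

For (b), we may assume that all ends of (L3) and (L4) pass, because the value is at most $Z$. Then some red function is selected. Add a common constant to all handicaps so that the least red handicap is $0$. A red function with handicap $0$ has deficit at most $\eta$ at the source of (L3) or of (L4). By \eqref{eq:pass} and the table, one of $f_{\xi_0+1}$ and $f_{\xi_0}$ is selected with handicap at most $5\eta$.

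There are at most $N$ nodes. So for some $\tau\in\{5\eta,10\eta,\dots,5(N+1)\eta\}$, no function $f_a$ has its handicap in $(\tau,\tau+5\eta]$. Let $A_0$ be the set of nodes $a$ for which $f_a$ is selected with handicap at most $\tau$. It contains $\xi_0$ or $\xi_0+1$.

Consider a clause with head in $A_0$, whose link from $x$ to $x'$ passes at both ends. Then $R(x)\le\tau+\eta$, and so $R(x')\le\tau+5\eta<\frac12$. Red deficits and handicaps are nonnegative. Hence the function attaining $R(x')$ has deficit below $\frac12$, and by the table it belongs to a tail of the clause. Its handicap is at most $\tau+5\eta$, so this tail lies in $A_0$.

If $\xi_0\notin A_0$, adding it creates no violation, since its only clause has the tail $\xi_0+1\in A_0$. Thus $A_0\cup\{\xi_0\}$ has the required cost.
\end{proof}

\subsection{The sample}

Choose an integer $K=N^{O(1)}$ that bounds $1/\delta$, and also bounds $|f(x)|$ and $|\nabla f|(1+|x|)$ for all our functions $f$ and all $|x|\le5N$. Put
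\[
\beta=K^{-4},\qquad\sigma=K^{-30}.
\]
The sample $S$ has three kinds of points.
\begin{itemize}[leftmargin=*]
\item \emph{Far points.} Each red function $f$ gives the red point $p_f=\nabla f/(\sigma|\nabla f|^2)$.
\item \emph{Cluster $j$.} Each blue function $f$ of $\Gamma_j$ gives the blue point $p_f=o_j+\sigma\nabla f$.
\item \emph{Rim $j$.} Each end $x=o_j+e(t)$ of a link on $\Gamma_j$ with penalty $\mu$ gives a \emph{bunch} of $2\mu$ points
\[
z_i=o_j+\Bigl(1+\sigma\bigl(F^b(x)-F^r(x)+\rho_i\bigr)\Bigr)\,e(t+i\beta),\qquad i=1,\dots,2\mu .
\]
The point $z_i$ is blue for odd $i$ and red for even $i$. At a source, $\rho_i=-\eta$ for blue points and $\rho_i=3K$ for red points. At a target, $\rho_i=-3K$ for blue points and $\rho_i=\eta$ for red points.
\end{itemize}
Distinct link ends on one circle have parameters $t$ at least $\delta/4$ apart, while $2\mu\beta\le2K^{-3}$. So the points of rim $j$ have parameters $t+i\beta$ that lie in $[-1,1]$ and are at least $\beta$ apart. We order each rim by this parameter. All points of rim $j$ are within $5\sigma K$ of $\Gamma_j$.

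There are $O(Z)$ functions, and the penalties of the links sum to between $2Z$ and $3Z$. Thus $Z\le|S|=O(Z)$. Every coordinate is a rational expression of bounded length in integers of size $N^{O(1)}$, so it has $O(\log N)$ bits.

\paragraph{Weights as handicaps.}
The far and cluster prototypes of a classifier determine a selection. If $p_f$ has weight $w$, we select $f$ with handicap
\[
c_f=\begin{cases}
f(0)+\sigma^{-1}\ln(|p_f|/w)&\text{if $f$ is red},\\
f(o_j)-\sigma^{-1}\ln w&\text{if $f$ is a blue function of $\Gamma_j$}.
\end{cases}
\]
Every selection arises in this way. For red and for blue $f$ respectively, we have the identities
\begin{align*}
|z-p_f|^2/|p_f|^2&=1-2\sigma\langle\nabla f,z\rangle+\sigma^2|\nabla f|^2|z|^2,\\
|z-p_f|^2&=|z-o_j|^2-2\sigma\langle\nabla f,z-o_j\rangle+\sigma^2|\nabla f|^2 .
\end{align*}
Let $z_i$ belong to the bunch of $x\in\Gamma_j$. Then $|z_i-x|=O(K^{-3})$, so $f(z_i)=f(x)+O(K^{-2})$. Taking logarithms, we find that up to an error $O(K^{-2})$,
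\[
\sigma^{-1}\ln\dw(z_i,p_f)=\begin{cases}
c_f-f(x)&\text{for a far point},\\
c_f-f(x)+F^b(x)-F^r(x)+\rho_i&\text{for a point of cluster }j .
\end{cases}
\]
The error does not depend on the weights. Consequently, if there are prototypes of both kinds,
\begin{equation}\label{eq:compare}
\sigma^{-1}\ln\frac{\min_{p\text{ in cluster }j}\dw(z_i,p)}{\min_{p\text{ far}}\dw(z_i,p)}
=B(x)-R(x)+\rho_i+O(K^{-2}),
\end{equation}
where both minima range over prototypes. The error term is smaller than $\eta/4$.

A classifier may also use rim points as prototypes, or give a point enough weight to act on another circle. The next lemma shows that such prototypes cannot follow the alternating labels of a rim.

\begin{lemma}\label{lem:rigid}
For any classifier, suppose that the winners along rim $j$ contain an alternation $p,p',p,p'$. Then one of $p,p'$ lies in cluster $j$ and the other is a far point.
\end{lemma}

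\begin{proof}
Move the origin to $o_j$. After multiplication by a positive constant, the function \eqref{eq:boundary} takes the form
\[
G(z)=a(|z|^2-1)+\langle g,z\rangle+c,\qquad\max\{|a|,|g|,|c|\}=1 .
\]
It alternates weakly in sign at four rim points $y_1,\dots,y_4$, with parameters $t_1<\dots<t_4$. The quadratic polynomial
\[
H(t)=(1+t^2)\,G(e(t))=(c+g_1)t^2+2g_2t+(c-g_1)
\]
satisfies $H(t_i)=(1+t_i^2)G(y_i)+O(\sigma K)$. Its third divided difference vanishes:
\[
\sum_{i=1}^4\lambda_iH(t_i)=0,\qquad\lambda_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}.
\]
The numbers $\lambda_i$ alternate in sign, and $\frac18\le|\lambda_i|\le\beta^{-3}$. So the four terms $\lambda_i(1+t_i^2)G(y_i)$ are all nonnegative or all nonpositive, and their sum is $O(\sigma K\beta^{-3})$. It follows that each $H(t_i)$ is $O(\sigma K\beta^{-3})$. By Lagrange interpolation at three of the points, the coefficients of $H$, and with them $|g|$ and $|c|$, are $O(\sigma K\beta^{-5})=O(K^{-9})$.

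Hence $|a|=1$. The boundary between $p$ and $p'$ is therefore a circle of radius $1+O(K^{-9})$, whose center is within $O(K^{-9})$ of $o_j$. The two prototypes are inverse in this circle, so one of them, say $p$, lies inside it. The only sample points that can do so belong to rim $j$ or cluster $j$.

If $p$ were on the rim, then $|p-p'|=O(K^{-9})$. This is impossible, since every other sample point is at distance $\Omega(\beta)$ from a rim point. So $p$ lies in cluster $j$, within $O(K^{-9})$ of the center. Its inverse $p'$ is at distance $\Omega(K^9)$ from the center, and must be a far point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
For (a), take the prototypes and weights corresponding to the selection of Lemma~\ref{lem:linear}(a), with their own labels. A cluster prototype has weight $1+O(\sigma K)$, and a far prototype $p$ has weight $(1+O(\sigma K))|p|$. We check the three kinds of sample points.

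At a cluster point, a prototype of the same cluster has weighted distance $O(\sigma K)$, while all red prototypes have weighted distance close to $1$.

All far points have norm at least $1/(\sigma K)$. So at a far point $z$, the red prototypes have weighted distance $O(\sigma K|z|)$, while the blue ones have weighted distance at least $|z|/2$.

On rim $j$, the far prototypes and those of cluster $j$ have weighted distance close to $1$, and the remaining ones have weighted distance above $\frac32$. The label is therefore decided by the sign of \eqref{eq:compare}. Since $0\le R(x),B(x)\le2K$, the points with $\rho_i=\pm3K$ are classified correctly. The inequalities of Lemma~\ref{lem:linear}(a) give the same for $\rho_i=\pm\eta$. This proves (a).

For (b), take any classifier of size $k$, with arbitrary weights and labels, and consider its selection. Fix $j$. In the bunch of a failing source on $\Gamma_j$, no prototype of cluster $j$ is a winner. Indeed, either there is no such prototype, or $B(x)>R(x)+2\eta$. In the latter case \eqref{eq:compare} is positive, because $\rho_i\ge-\eta$.

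List the winners along the union of all these bunches. By Lemma~\ref{lem:rigid} this sequence has no alternation, so it has at most $2k-2$ changes. Split each bunch into consecutive pairs of a blue and a red point. A pair with a common winner contains an error, whatever the label of that winner. Hence all but at most $2k$ of the pairs contain an error.

Symmetrically, no far prototype wins in the bunch of a failing target, where $\rho_i\le\eta$. The same count applies to these bunches.

An end of a link with penalty $\mu$ contributes $\mu$ pairs. Summing over the $J+1$ circles, the links with a failing end have total penalty at most $E+4(J+1)k$. By Lemma~\ref{lem:linear}(b), the value of the system is at most
\[
k+1+E+4(J+1)k\ \le\ E+6(J+1)k. \qedhere
\]
\end{proof}

\section{Conclusions}

WNN condensing has a constant-factor approximation on the line, and is NP-hard to approximate within $n^{1-\eps}$ in every higher dimension. In the worst case, therefore, the compression that weights make possible is out of reach of efficient algorithms, and useful guarantees for heuristics must rest on assumptions about the data or on a more restricted benchmark. Our theorem leaves two relaxations untouched: prototypes placed outside the sample, and classifiers that err on a constant fraction of it.

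\begin{thebibliography}{99}\small

\bibitem[Aurenhammer and Edelsbrunner(1984)]{AE}
F.~Aurenhammer and H.~Edelsbrunner. An optimal algorithm for constructing the weighted Voronoi diagram in the plane. \emph{Pattern Recognition}, 17, 1984.

\bibitem[Barto and Kozik(2022)]{BK}
L.~Barto and M.~Kozik. Combinatorial gap theorem and reductions between promise CSPs. In \emph{SODA}, 2022.

\bibitem[Biniaz et~al.(2018)]{Biniaz}
A.~Biniaz, S.~Cabello, P.~Carmi, J.-L. De~Carufel, A.~Maheshwari, S.~Mehrabi, and M.~Smid. On the minimum consistent subset problem. arXiv:1810.09232, 2018.

\bibitem[Chitnis(2022)]{Chitnis}
R.~Chitnis. Refined lower bounds for nearest neighbor condensation. In \emph{ALT}, 2022.

\bibitem[Chlamt\'a\v{c} et~al.(2023)]{CMV}
E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.

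\bibitem[Cover and Hart(1967)]{CH}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13, 1967.

\bibitem[Davenport and Schinzel(1965)]{DS65}
H.~Davenport and A.~Schinzel. A combinatorial problem connected with differential equations. \emph{Amer. J. Math.}, 87, 1965.

\bibitem[Dinur and Safra(2004)]{DS04}
I.~Dinur and S.~Safra. On the hardness of approximating label-cover. \emph{Inform. Process. Lett.}, 89, 2004.

\bibitem[Dujmovi\'c and Wood(2005)]{DW}
V.~Dujmovi\'c and D.~R. Wood. Stacks, queues and tracks: layouts of graph subdivisions. \emph{Discrete Math. Theor. Comput. Sci.}, 7, 2005.

\bibitem[Fix and Hodges(1951)]{FH}
E.~Fix and J.~L. Hodges. Discriminatory analysis. Nonparametric discrimination: consistency properties. Technical report, USAF School of Aviation Medicine, 1951.

\bibitem[Flores-Velazco and Mount(2020)]{FM}
A.~Flores-Velazco and D.~M. Mount. Coresets for the nearest-neighbor rule. arXiv:2002.06650, 2020.

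\bibitem[Ganian et~al.(2026)]{GVW}
R.~Ganian, M.~Vasilakis, and S.~Wietheger. Improved learning with structure: fine-grained complexity of minimum consistent subset. arXiv:2607.28240, 2026.

\bibitem[Gottlieb et~al.(2018)]{GKN}
L.~Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[Gottlieb et~al.(2023)]{GSW}
L.~Gottlieb, T.~Sharabi, and R.~Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951, 2023.

\bibitem[Guruswami and Rudra(2008)]{GR}
V.~Guruswami and A.~Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. \emph{IEEE Trans. Inform. Theory}, 54, 2008.

\bibitem[Guruswami et~al.(2009)]{GUV}
V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56, 2009.

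\bibitem[Guruswami et~al.(2024)]{GRS}
V.~Guruswami, X.~Ren, and S.~Sandeep. Baby PIH: parameterized inapproximability of Min CSP. In \emph{CCC}, 2024.

\bibitem[Hart(1968)]{Hart}
P.~Hart. The condensed nearest neighbor rule. \emph{IEEE Trans. Inform. Theory}, 14, 1968.

\bibitem[Karger et~al.(1997)]{KMR}
D.~Karger, R.~Motwani, and G.~D.~S. Ramkumar. On approximating the longest path in a graph. \emph{Algorithmica}, 18, 1997.

\bibitem[Karp(1972)]{Karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

\bibitem[Khodamoradi et~al.(2018)]{KKR}
K.~Khodamoradi, R.~Krishnamurti, and B.~Roy. Consistent subset problem with two labels. In \emph{CALDAM}, 2018.

\bibitem[Kolaitis and Vardi(2000)]{KV}
P.~G. Kolaitis and M.~Y. Vardi. A game-theoretic approach to constraint satisfaction. In \emph{AAAI}, 2000.

\bibitem[Parvaresh and Vardy(2005)]{PV}
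F.~Parvaresh and A.~Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. In \emph{FOCS}, 2005.

\bibitem[Shafaei et~al.(2026)]{SSL}
S.~Shafaei, N.~Shahabi Sani, and C.~Lan. Randomized weighted distance nearest neighbor classification. arXiv:2611.29720, 2026.

\bibitem[Wilfong(1991)]{Wilfong}
G.~Wilfong. Nearest neighbor problems. In \emph{Symposium on Computational Geometry}, 1991.

\end{thebibliography}

\end{document}
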